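# Sequential Facilitation on Allocation Platforms: Strong Guarantees and Maximum Allocations with Few Concessions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a platform that allocates resources to unit-demand agents by maximum matching, and a facilitator who asks agents to relax their restrictions. When advice is given in one shot, guarantees that survive noncompliance can force a smaller allocation. We let the facilitator make requests one at a time, and we let agents refuse arbitrarily. We count the accepted requests, called *concessions*, and not the refused ones. For markets in which at most $n$ agents have something to relax, we prove three results.

(i) A randomized polynomial-time facilitator keeps the strong no-harm and benefit guarantees at every request. It always reaches the largest allocation available to an omniscient facilitator with no obligations, using $O(n\log^2 n)$ concessions in expectation.

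(ii) With discomfort levels in $[1,R]$ and $O(\varepsilon^{-1}n\log^4 n\log(nR))$ expected concessions, it can also maintain a subset of the concessions that yields the current allocation size at cost within $1+\varepsilon$ of the omniscient minimum.

(iii) Against adaptively chosen answers, reaching the largest allocation requires $\Omega(n\log n)$ concessions, even without guarantees.

## 1 Introduction

Platforms that allocate housing, classrooms or places in activities usually run a procedure that outside parties cannot change. What those parties can influence is the input. Trabelsi, Adiga, Aumann, Kraus and Ravi [16] formalized this role. Agents report which resources are compatible with them, the platform picks an arbitrary maximum matching, and a *facilitator* asks agents to add compatibilities at some discomfort. The facilitator owes the agents two things:

- **No harm:** an agent who was sure to get a resource remains sure to get one.
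- **Benefit:** an agent who follows the advice is sure to get a resource.

The *strong* forms of these guarantees hold whoever complies, while the *weak* forms assume that everyone does. Trabelsi et al. show that the strong forms can give smaller allocations, and they recommend choosing between the forms according to the expected compliance.

We show that a facilitator who hears each answer before making the next request does not face this choice. It can keep the strong guarantees and still reach the allocation size that it could have reached by knowing all the answers in advance and promising nothing.

The difficulty is to do this without asking agents to give up most of their restrictions. A promise can be made to a new agent only after others have agreed to make room. These agreements may be wasted, because the new agent may refuse. They may also become useless once another agent takes the room. Searching afresh for each additional match can cost order $n$ concessions per match, which gives only a quadratic bound. We bring the average down to polylogarithmically many concessions per agent.

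**Summary of Contributions.**

**(a) Maximum allocation.** For every pattern of refusals, our facilitator reaches the omniscient optimum exactly, and each request has the strong guarantees (Theorem 1). The expected total number of concessions is $O(n\log^2 n)$. Here $n$ counts only the agents who have something to relax, so the bound does not depend on the size of the surrounding market.

**(b) Bounded discomfort.** A single run serves all budgets. At every moment, a subset of the concessions gives the current allocation size, honors all promises, and costs at most $1+\varepsilon$ times the omniscient minimum (Theorem 2). For fixed $\varepsilon$ and polynomially bounded discomfort ratios, the expected number of concessions stays near-linear.

**(c) A lower bound.** Adaptive answers can force $\Omega(n\log n)$ concessions from any facilitator that always reaches the optimum (Theorem 3). The strong guarantees therefore raise the worst-case number of concessions by at most a logarithmic factor.

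The algorithms apply to one-to-one allocations and to shared resources. Refused requests are not counted. If every request is accepted with conditional probability at least $\pi$, then the expected number of all requests is at most $1/\pi$ times our bounds.

## 2 Related Work

**Advice in resource allocation.** Advice to a single agent is studied in [14], and advice for multi-round matchings in [15]. Our platform model and guarantees come from [16]. There the advice is chosen once and optimized for full compliance, and the allocation size under partial compliance is examined experimentally.

**Matching with uncertain edges.** In the query-commit model [13, 8], a successfully queried edge must enter the matching, and the worst-case guarantees are constant-factor approximations. Without commitment, a bounded number of queries per vertex approximates the optimum when edges exist independently at random [4]. Our commitment lies between these two. It is made to the agent and does not fix her resource, and it turns out to be compatible with exact optimality.

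**Finding a matching from few discovered edges.** The closest technical work is by Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai [3]. They apply the center-of-gravity method to fractional vertex covers, and find a maximum matching of a hidden $N$-vertex bipartite graph after discovering $O(N\log N)$ edges. They also treat costs. Cheng et al. [5] discretize this method, and Lu et al. [12] achieve $\tilde O(N)$ positive answers in general graphs.

However, these algorithms promise nothing to the endpoints of a discovered edge. We take from [3] the idea of measuring progress by a volume of dual solutions. Our potential must in addition identify resources that can be promised, and it must withstand a long sequence of irrevocable promises.

**Tools.** We use Grünbaum's inequality [9] and implement cuts by sampling, as Bertsimas and Vempala [2] do. Our treatment of costs follows the Hungarian method with approximate optimality conditions, in the spirit of Gabow and Tarjan [7].

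## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**The setting.** There are agents $X$, resources $Y$, compatible pairs $E\subseteq X\times Y$, and a disjoint set $E_R$ of relaxable pairs. Each $e\in E_R$ has a rational discomfort $\rho(e)\in[1,R]$, and $\rho=0$ on $E$. The cost of a set of pairs is its total discomfort. Taking $\rho=1$ on $E_R$ gives the size measure of [16]. For a set of pairs $H$, let $\mu(H)$ be its maximum matching size, and let $\Gamma(H)$ be the set of agents covered by all its maximum matchings.

An agent is *flexible* if she belongs to a pair of $E_R$. Put
$$n=\max\{2,\ \min\{\text{number of flexible agents},\ \mu(E\cup E_R)\}\}.$$
Every matching in $E\cup E_R$ covers at most $n$ flexible agents. It therefore has size at most $\mu(E)+n$ and cost at most $nR$.

**Requests.** The facilitator knows $E$, $E_R$ and $\rho$, but not the set $W\subseteq E_R$ of pairs that agents are willing to add. It *requests* pairs one at a time, each at most once. A request is accepted if the pair lies in $W$, and is then a *concession*. The answers may also be chosen adaptively, in which case our statements hold for every $W$ consistent with them.

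At any moment, $H$ denotes $E$ together with the accepted pairs, and $U$ denotes $E\cup E_R$ without the refused pairs. Thus $H\subseteq E\cup W\subseteq U$.

**Insiders and outsiders.** We maintain a maximum matching $M$ of $H$, and write $M(\cdot)$ for the partner of a vertex. The *insiders* are $A=\Gamma(H)$ and the *outsiders* are $B=X\setminus A$. Let $Y_B$ be the set of $H$-neighbors of $B$, and let $Y_A=Y\setminus Y_B$. We use two standard facts [6, 10]:

- **(D1)** Every outsider is reached from an unmatched agent by an even-length $M$-alternating path of $H$ inside $B\cup Y_B$.
- **(D2)** $M$ matches every resource of $Y_B$ to an outsider.

Hence $Y_A$ consists of the free resources and those held by insiders, and $|M|=|A|+|Y_B|$.

**Paths.** A *vacating path* from $y_0$ is a sequence $y_0,\dots,y_k$ of distinct resources of $Y_A$, with $k\ge0$, in which only $y_k$ is free and every *step* $(M(y_{j-1}),y_j)$ lies in $U$. It is *known* if all its steps lie in $H$.

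An *entry path* is a pair $(z,y_0)\in U$ with $z\in B$, followed by a vacating path from $y_0$. Its first pair is not in $H$, since $y_0\notin Y_B$. It is *ready* if its vacating path is known. Entry paths are *disjoint* if they share no resource.

### 3.2 Participation Guarantees

A request for $e=(x,y)$ is **safe** if
$$\Gamma(H)\cup\{x\}\subseteq\Gamma(H+e).$$
In the terms of [16], $\{e\}$ then has the strong no-harm and strong benefit guarantees for the current graph. A facilitator is safe if all its requests are. Under a safe facilitator, the platform may be run at any moment, and it will serve all of $\Gamma(E)$ and every agent who has made a concession.

**Lemma 1.**

1. If $x\in A$ and $e=(x,y)$, then $\mu(H+e)=\mu(H)$ and $\Gamma(H+e)=\Gamma(H)$. In particular, requesting $e$ is safe.
2. If $e$ is the first pair of a ready entry path, then $\mu(H+e)=\mu(H)+1$ and requesting $e$ is safe.
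3. If $M'\subseteq U$ is a matching of size $|M|+k$, then there are $k$ disjoint entry paths whose pairs lie in $M'$.

*Proof.* (1) The set $A\cup Y_B$ is a vertex cover of $H+e$ of size $|M|$. So $\mu$ is unchanged, and every maximum matching covers $A$. The old maximum matchings remain maximum, so $\Gamma$ does not grow.

(2) The path from (D1), followed by the entry path, augments $M$. Every maximum matching of $H+e$ thus consists of $e$ and a maximum matching of $H$.

(3) The set $M\triangle M'$ contains $k$ vertex-disjoint augmenting paths, each starting at an outsider. Take the part of each path from its last outsider onward. Its resources are free or held by insiders, so its $M'$-pairs form an entry path. ∎

### 3.3 Problem Statement

**Definition 1.** Given $X,Y,E,E_R$, make safe requests until $\mu(H)=\mu(E\cup W)$, using as few concessions as possible.

When discomfort matters, the facilitator also selects a set $\hat E\subseteq H\setminus E$ to submit to the platform. The benchmark for its cost is
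$$\mathrm{OPT}(k)=\min\{\rho(E') : E'\subseteq W,\ \mu(E\cup E')\ge k\}.$$

### 3.4 An example

Take $d$ disjoint copies of the following market. Agent $x$ is compatible with $y$ and can relax to a free resource $y'$. Agent $z$ has no compatible resource and can relax to $y$.

One-shot advice with strong guarantees gains nothing, because $x$ is harmed if only $z$ complies. A sequential facilitator asks $x$ first and $z$ second. If everyone agrees, it doubles the allocation.

Now suppose that every $x$ agrees, but only the last $z$ to be asked does. A safe facilitator needs $d+1$ concessions, although two would suffice in hindsight. This is why we measure concessions against $n$, and compare only the cost of $\hat E$ with OPT.

## 4 Algorithmic Solutions

Both of our facilitators are built from one procedure. Section 4.1 presents it and obtains a maximum allocation. Section 4.2 adds discomfort.

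### 4.1 Maximum allocation

The procedure works with *lengths* $\ell$ on $U$ that satisfy the following condition.

**(L)** $\ell\ge0$, and $\ell=0$ on $M$ and on all $H$-pairs of outsiders.

The length of a path is the sum of the lengths of its pairs. All lengths are zero in Theorem 1, and Section 4.2 uses the general case.

> **Algorithm 1: Stage$(g,D,\eta)$**, for an integer $1\le g\le n$, $D>0$ and $0<\eta\le1$.
>
> Repeat the following.
>
> 1. If some ready entry path has length at most $D$, request its first pair. If it is accepted, set $\ell$ to 0 on the path and augment $M$ as in Lemma 1(2). We call this an *admission*.
> 2. Otherwise, if there are no $g$ disjoint entry paths of total length at most $g(1-\eta)D$, return.
> 3. Otherwise, estimate $Z(H+e)/Z(H)$ for every $e\in(U\setminus H)\cap(A\times Y_A)$, and request a pair with the smallest estimate.

**The potential $Z$.** Put
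$$\Lambda=\frac{2(1+\ln n)}{\eta},\qquad L=\frac{24n\Lambda}{\eta g},\qquad \lambda=\frac{\Lambda}{L},\qquad I=[-1,L].$$
Note that $\Lambda>3$ and $L>1$. Within a stage we rescale all lengths so that $D=L$.

For $v\in I^A$ and $y\in Y_A$, define
$$w_y(v)=\max\bigl(\{0\}\cup\{v_x-\ell(x,y):(x,y)\in H\}\bigr),\qquad f(v)=\sum_{y\in Y_A}w_y(v)-\sum_{x\in A}v_x .$$
We view $v_x$ as the price of the resource that $x$ holds. Accordingly, let $p_y(v)=v_{M(y)}$ if $y$ is held and $p_y(v)=0$ if $y$ is free. Let $r_y=w_y-p_y$. By (L),
$$r_y(v)\ge0\qquad\text{and}\qquad f(v)=\sum_{y\in Y_A}r_y(v).\tag{1}$$

Let $K$ be the set of flexible insiders, so $|K|\le n$. For $u\in I^K$, define
$$F(u)=\min\{f(v):v\in I^A,\ v|_K=u\},\qquad V(u)=F(u)+\lambda\sum_{x\in K}(L-u_x).$$
Both functions are convex and nonnegative. The potential $Z=Z(H)$ is the average of $\exp(-V)$ over $I^K$, which is a single point if $K=\emptyset$. Let $\nu$ be the distribution on $I^K$ with density proportional to $\exp(-V)$.

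**Theorem 1.** *Set $\ell=0$ and run Stage$(g,1,1)$ for $g=2^{\lfloor\log_2n\rfloor},\dots,4,2,1$. This randomized facilitator is safe, runs in polynomial time, and always ends with $\mu(H)=\mu(E\cup W)$. Its expected number of concessions is $O(n\log^2n)$.*

We first outline the proof. The second term of $V$ pushes prices upward, so that a resource is cheap only if a known path can vacate it. If many entry paths exist but none is ready, prices must fall steeply along them, and some unrequested step cuts off a constant fraction of $Z$. In the other direction, the cap on prices limits the effect of an admission on $\ln Z$ to $L$. A stage has fewer than $2g$ admissions, and $gL$ is near-linear in $n$.

**Lemma 2.** A stage makes only safe requests, preserves (L), and returns in polynomial time. Suppose that $2g>n$, or that at its start there are no $2g$ disjoint entry paths of total length at most $2gD$. Then its expected number of concessions is $O(\eta^{-2}n\log n)$.

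*Proof of Theorem 1.* The first stage has $2g>n$. All lengths are zero, so the stopping condition of each stage gives the hypothesis of Lemma 2 for the next. There are $O(\log n)$ stages. After the last one there is no entry path, so $|M|=\mu(U)$ by Lemma 1(3). The claim follows from $H\subseteq E\cup W\subseteq U$. ∎

Lemma 2 rests on three properties of the potential.

**Lemma 3.**

1. $(L+1)^{-n}\exp(-n-2n\Lambda)\le Z\le1$.
2. An admission multiplies $Z$ by at most $\exp(L)$.
3. Whenever line 3 is reached, some $e\in(U\setminus H)\cap(A\times Y_A)$ has $Z(H+e)\le\frac45Z(H)$.

We also use two published results on log-concave distributions.

- **(G)** If $u$ has a log-concave density and $\zeta$ is affine, then $\Pr[\zeta(u)\ge\mathbb E\zeta(u)]\ge\exp(-1)$ [9; 11, Lemma 5.12].
- **(S)** Let $V$ be a convex Lipschitz function on a cube, given by an evaluation oracle. One can sample from the density proportional to $\exp(-V)$, within total variation distance $\gamma$, in time polynomial in the dimension, the side length, the Lipschitz constant and $1/\gamma$ [1, 11].

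*Proof of Lemma 2.* Safety follows from Lemma 1. In an admission, the pairs entering $M$ are $H$-pairs of outsiders or have just been given length zero. The remaining outsiders gain no pairs. So (L) is preserved.

By Lemma 3(3), line 3 always has a candidate. Every iteration but the last therefore requests a new pair, and there are at most $|E_R|+1$ iterations. Line 1 is a shortest-path computation. Line 2 is a minimum-cost flow computation with unit vertex capacities.

In line 3, adding $e$ changes neither $A$ nor $Y_A$, by Lemma 1(1). Hence
$$Z(H+e)/Z(H)=\mathbb E_{u\sim\nu}\exp\bigl(F_H(u)-F_{H+e}(u)\bigr),$$
which is the mean of a variable in $[0,1]$. The function $F$ is computed by linear programming and is $(|X|+|Y|)$-Lipschitz in the maximum norm. By (S) and Hoeffding's inequality, polynomial time suffices to make all estimates of the stage accurate to within $1/20$, except with probability $1/(|E_R|+1)$. The exceptional event adds at most 1 to the expected number of concessions. Outside it, every concession in line 3 multiplies $Z$ by at most $9/10$.

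Next we show that there are fewer than $2g$ admissions. This is clear if $2g>n$. Otherwise, suppose that there are $2g$ admissions, and let $M'$ be the matching after them. Its current length is zero, and lengths have been lowered by at most $2gD$ in total. So its length at the start of the stage was at most $2gD$. Lemma 1(3), applied to the starting state, now contradicts the hypothesis.

Refusals do not change $Z$. By Lemma 3(1) and (2), the number $C$ of concessions in line 3 satisfies
$$C\ln\tfrac{10}9\ \le\ n\ln(L+1)+n+2n\Lambda+2gL\ =\ O(\eta^{-2}n\log n).$$
Adding the admissions proves the lemma. ∎

*Proof of Lemma 3(1) and (2).* We have $Z\le1$ because $V\ge0$. If $u\in[-1,0]^K$, extending $u$ by zeros makes every $w_y$ zero. Thus $V(u)\le n+\lambda n(L+1)\le n+2n\Lambda$. These points form at least an $(L+1)^{-n}$ fraction of $I^K$, which proves (1).

For (2), let $z$ be the outsider who accepts, and let primes denote the state after the admission. Then $A'\supseteq A\cup\{z\}$ and $Y_A'\supseteq Y_A$. Fix $v\in I^{A'}$. For $y\in Y_A$ we have $w'_y(v)\ge w_y(v|_A)$, since pairs were only added and lengths only lowered.

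Consider $x\in A'\setminus A$ with $x\ne z$. Her pairs have not changed, so $M'(x)\in Y_B$. She is now an insider, so $M'(x)\in Y'_A$. Moreover, $w'_{M'(x)}(v)\ge v_x$ by (L). The resources $M'(x)$ are distinct, so the term $-v_x$ of every new insider except $z$ is offset by a new term of $f'$. All other new terms $w'_y$ are nonnegative. Therefore
$$f'(v)\ge f(v|_A)-v_z\ge f(v|_A)-L.$$
It follows that $V'(u)\ge V(u|_K)-L$ for all $u\in I^{K'}$. Averaging gives (2). ∎

For Lemma 3(3) we need to relate prices to known paths. Let $d(y)$ be the length of a shortest known vacating path from $y$, or $\infty$ if there is none. Put
$$v^\circ_x=\min\{d(M(x)),L\}\quad(x\in A),\qquad \tau(u)=\max\bigl(\{0\}\cup\{v^\circ_x-u_x:x\in K\}\bigr).$$
The next two lemmas are proved in the appendix.

**Lemma 4.** For each $u\in I^K$, the minimum defining $F(u)$ has a coordinatewise greatest minimizer $v^*=v^*(u)$. It has the following properties.

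1. Every $v\in I^A$ extending $u$ satisfies $f(v)\ge F(u)+\max_x(v_x-v^*_x)^+$.
2. $v^*_x\ge v^\circ_x-\tau(u)$ for all $x\in A$.

**Lemma 5.** For $u\sim\nu$, we have $\mathbb EF(u)\le n(1+\Lambda)$ and $\mathbb E\tau(u)\le\eta L/2$.

*Proof of Lemma 3(3).* Since line 2 did not return, there are $g$ disjoint entry paths of total length at most $g(1-\eta)L$. Fix them, draw $u\sim\nu$, and let $v^*=v^*(u)$. For each step $e=(x,y)$ of their vacating paths, put
$$\zeta_e=v^*_x-\ell(x,y)-p_y(v^*),\qquad r_e=r_y(v^*).$$
Then
$$\zeta_e-r_e=v^*_x-\ell(x,y)-w_y(v^*),\tag{2}$$
which is at most zero if $e\in H$.

*The total fall in price is large.* Consider one of the paths, with first pair $(z,y_0)$. Since line 1 did not apply, $\ell(z,y_0)+d(y_0)>L$. Hence
$$p_{y_0}(v^\circ)=\min\{d(y_0),L\}\ge L-\ell(z,y_0).$$
By Lemma 4(2), $p_{y_0}(v^*)\ge L-\ell(z,y_0)-\tau(u)$.

Along the path, the terms $\zeta_e$ telescope to $p_{y_0}(v^*)$ minus the length of the vacating path. Summing over the $g$ paths gives $\sum_e\zeta_e\ge g(\eta L-\tau(u))$. By disjointness and (1), $\sum_er_e\le F(u)$. Lemma 5 now yields
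$$\sum_e\mathbb E[\zeta_e-8r_e]\ \ge\ \frac{g\eta L}2-8n(1+\Lambda)\ =\ 4n\Lambda-8n\ >\ 2n.\tag{3}$$

*One segment has a large fall.* Cut each vacating path just before every step made by a flexible agent. For each resulting segment $\sigma$, let $\zeta_\sigma$ and $r_\sigma$ be the sums over its steps. Steps of inflexible agents lie in $E\subseteq H$. So a segment consisting only of such steps contributes at most zero to (3).

Each insider makes at most one step, so at most $n$ segments begin with a flexible agent. One of them, say $\sigma$ with first step $e=(x,y)$, therefore satisfies
$$\mathbb E\zeta_\sigma>2+8\,\mathbb Er_\sigma .$$

The last resource $y'$ of $\sigma$ is free or held by a flexible agent. Hence $\zeta_\sigma=u_x-\ell(\sigma)-p_{y'}(v^*)$ is an affine function of $u$. By (G) and Markov's inequality, with probability at least $\exp(-1)-\frac18>0.24$ we have both $\zeta_\sigma\ge\mathbb E\zeta_\sigma$ and $r_\sigma\le8\,\mathbb Er_\sigma$. All later steps of $\sigma$ lie in $H$, so on this event (2) gives
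$$u_x-\ell(x,y)-w_y(v^*)\ \ge\ \zeta_\sigma-r_\sigma\ >\ 2.\tag{4}$$
In particular, $e\notin H$.

*Its first step reduces the potential.* Suppose that (4) holds. Let $v$ be any extension of $u$, and let $h=\max_{x'}(v_{x'}-v^*_{x'})^+$. Then $w_y(v)\le w_y(v^*)+h$, and Lemma 4(1) gives
$$f_{H+e}(v)=f(v)+\bigl(u_x-\ell(x,y)-w_y(v)\bigr)^+\ \ge\ F(u)+h+(2-h)^+\ \ge\ F(u)+2 .$$
Thus $F_{H+e}\ge F+2$ with probability more than $0.24$, and $F_{H+e}\ge F$ everywhere. Consequently
$$Z(H+e)/Z(H)\le1-0.24\,(1-\exp(-2))<\tfrac45 .\qquad∎$$

### 4.2 Bounded discomfort

We now run the stages on reduced costs. We maintain a threshold $\theta$, discounted costs $c\le\rho$ (possibly negative), agent values $b_x$ and resource prices $q_y$. The lengths are
$$\ell(x,y)=c(x,y)+q_y-b_x.$$
When an admission sets a length to zero, it does so by lowering $c$.

> **Algorithm 2**, for $0<\varepsilon\le1$.
>
> Let $m=\lfloor\log_2n\rfloor+1$ and $\eta=1/(2m)$. Start with $\theta=1$ and $c=\rho$. Set $b=1$ on $B$ and $q=1$ on $Y_B$, and set both to 0 elsewhere. While an entry path exists, do the following.
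>
> 1. For $i=0,\dots,m-1$, run Stage$(2^{m-1-i},\ (1-\eta)^i\varepsilon\theta,\ \eta)$.
> 2. Let $\delta=\varepsilon\theta/2$. For $y\in Y_A$, let $t_y$ be the minimum of $\delta$ and the lengths of all vacating paths from $y$, known or not. Put $t_x=t_{M(x)}$ for $x\in A$, and $t=\delta$ on $B\cup Y_B$.
> 3. Add $t_x$ to each $b_x$, add $t_y$ to each $q_y$, and add $\delta$ to $\theta$.
>
> At any moment, the submitted relaxation is $\hat E=M\setminus E$.

**Theorem 2.** *Let discomfort levels lie in $[1,R]$. Algorithm 2 is safe, runs in time polynomial in the input size and $1/\varepsilon$, and always ends with $\mu(H)=\mu(E\cup W)$. Its expected number of concessions is $O(\varepsilon^{-1}n\log^4n\log(nR))$. After every request,*
$$\mu(E\cup\hat E)=\mu(H),\qquad\Gamma(E\cup\hat E)\supseteq\Gamma(H),\qquad\rho(\hat E)\le(1+\varepsilon)\,\mathrm{OPT}(\mu(H)).$$

*Proof.* We first show that the algorithm maintains (L) together with the following condition.

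**(P)** $b_x\le\theta$ for all agents, with equality for outsiders, and $q\ge0$, with equality on free resources.

Both conditions hold initially, because a pair in $B\times Y_A$ is not in $E$ and so costs at least 1. Stages preserve (L) by Lemma 2. They preserve (P) because the sets of outsiders and of free resources only shrink.

Line 3 preserves (P), since $0\le t\le\delta$, with $t=\delta$ on outsiders and $t=0$ on free resources. It changes $\ell(x,y)$ by $t_y-t_x$, which is zero on $M$ and on the $H$-pairs of outsiders. It remains to check that $t_x\le\ell(x,y)+t_y$ for all $(x,y)\in U$.

- If $y\in Y_B$, then $t_y=\delta\ge t_x$.
- If $x\in A$ and $y\in Y_A$, this is the triangle inequality for shortest vacating paths.
- If $x\in B$ and $y\in Y_A$, note that the last stage left no entry path of length at most $(1-\eta)^m\varepsilon\theta$. This quantity is at least $\delta$, so $\ell(x,y)+t_y\ge\delta=t_x$.

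*Cost.* By (L) and (P), every matching $M'\subseteq U$ satisfies
$$\rho(M')\ \ge\ c(M')\ \ge\sum_{x\text{ covered by }M'}b_x-\sum_{y\in Y}q_y,$$
and the second inequality is an equality for $M'=M$. The agents not covered by $M$ have the largest value, $\theta$. Hence
$$\rho(M')\ge c(M)\ \text{ if }|M'|=|M|,\qquad\rho(M')\ge c(M)+\theta\ \text{ if }|M'|=|M|+1.\tag{5}$$
In particular, $c(M)\le\mathrm{OPT}(|M|)$.

Initially $c(M)=0$. By the equality for $M$, an admission raises $c(M)$ by exactly $\theta$. It lowers the costs $c$ by at most $\varepsilon\theta$ in total. Nothing else changes $c$ or $M$. All discounts together thus amount to at most $\varepsilon c(M)$, and
$$\rho(\hat E)=\rho(M)\le(1+\varepsilon)c(M)\le(1+\varepsilon)\mathrm{OPT}(|M|).\tag{6}$$

*Guarantees.* Safety follows from Lemma 2. Since $M\subseteq E\cup\hat E\subseteq H$, every maximum matching of $E\cup\hat E$ is a maximum matching of $H$. This gives the claims about $\mu$ and $\Gamma$.

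*Concessions.* If an entry path exists, then by (D1) $U$ has a matching of size $|M|+1$. So $\theta\le nR$ by (5). Each iteration multiplies $\theta$ by $1+\varepsilon/2$, so there are $O(\varepsilon^{-1}\log(nR))$ iterations.

In each iteration the first stage has $2g>n$, and each stage returns with the hypothesis of Lemma 2 for the next. An iteration therefore uses $O(m\eta^{-2}n\log n)=O(n\log^4n)$ concessions in expectation. At the end no entry path exists, so $\mu(H)=\mu(E\cup W)$ as in Theorem 1. ∎

A given cost bound is handled by stopping early.

**Corollary 1.** Let $\beta\ge0$, and let $j$ be the largest increase in allocation size that a subset of $W$ of cost at most $\beta$ can achieve. With the guarantees and concession bound of Theorem 2, the facilitator can obtain either of the following:

1. an increase of at least $j$ with $\rho(\hat E)\le(1+\varepsilon)\beta$;
2. an increase of at least $\lfloor j/(1+\varepsilon)\rfloor$ with $\rho(\hat E)\le\beta$.

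*Proof.* For (1), stop as soon as $c(M)+\theta>\beta$, or when the algorithm ends. Then $c(M)\le\beta$, so (6) bounds the cost. By (5), no larger matching in $U$ costs at most $\beta$.

For (2), apply (1) with the bound $\beta/(1+\varepsilon)$. An optimal matching for the bound $\beta$ yields $j$ disjoint augmenting paths for a maximum matching of $E$. The cheapest $\lfloor j/(1+\varepsilon)\rfloor$ of them cost at most $\beta/(1+\varepsilon)$ together. ∎

## 5 One-to-Many Allocations

Suppose that each resource can serve several agents, up to a capacity, and that one concession $(x,y)$ opens all places of $y$ to $x$.

**Corollary 2.** Theorems 1 and 2 and Corollary 1 hold for unit-demand agents and resources with capacities.

*Proof.* Replace each resource by one copy per place, keeping at most $|X|$ copies, and simulate the algorithm. Pass a request to the agent only the first time that a copy of the pair is requested, and reuse the answer afterwards. This does not increase the number of concessions.

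The real graph differs from the simulated one only by additional pairs at insiders. By Lemma 1(1), the two graphs always have the same $\mu$ and $\Gamma$. The real submitted graph lies between $M$ and the real graph, so it keeps the guarantees. Finally, a matching uses at most one copy of each pair, so costs and OPT are unchanged. ∎

## 6 A Lower Bound

**Theorem 3.** *Let $n\ge2$ be a power of two, and let $|X|=|Y|=n$, $E=\emptyset$ and $E_R=X\times Y$. Consider any facilitator, safe or not, that always ends with $\mu(H)=\mu(E\cup W)$. Adaptively chosen answers can force it to obtain at least $n+\frac n2\log_2n$ concessions.*

*Proof.* The adversary partitions the market into *blocks* $(X',Y')$ of size $|X'|=|Y'|$, starting with the single block $(X,Y)$. It accepts a request exactly when the pair lies inside a current block.

Suppose that a block of size $s\ge2$ has collected $s/2$ concessions. The adversary chooses $S\subseteq X'$ and $T\subseteq Y'$ of size $s/2$ such that these concessions lie in $S\times T$. It replaces the block by $(S,Y'\setminus T)$ and $(X'\setminus S,T)$. By induction, a new block contains no previously requested pair.

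When the facilitator stops, let $W$ consist of $H$ and all pairs inside the current blocks. This set is consistent with the answers and has a perfect matching. So $H$ has a perfect matching $M$.

We claim that $M$ matches every block ever formed within itself. Suppose that this holds for a block that was split. Since $H$ has no pair in $(X'\setminus S)\times(Y'\setminus T)$, the matching sends $X'\setminus S$ to $T$, and hence $S$ to $Y'\setminus T$. The claim follows by induction.

A final block of size $s\ge2$ contains fewer than $s/2$ accepted pairs, so it cannot be matched within itself. All final blocks therefore have size one, and each contains a concession. Each of the $\log_2n$ levels of splitting accounts for $n/2$ further concessions. ∎

## 7 Conclusion

For unit-demand agents, sequential requests remove the conflict between strong participation guarantees and allocation size. Under arbitrary refusals, the facilitator reaches the omniscient optimum with a number of concessions that is optimal in the worst case up to a logarithmic factor. With somewhat more concessions, it also keeps the submitted discomfort near the minimum at every allocation size.

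Three questions remain open. The first is whether $O(n\log n)$ concessions suffice for a safe facilitator. The second is whether every individual agent can be limited to polylogarithmically many concessions, since our bounds control only the total. The third is how to treat agents who need several resources.

## Technical Appendix

### A Additional Material for Section 4

Both remaining proofs use the fact that raising low prices toward $v^\circ$ does not increase $f$. For $t\ge0$ and $0\le\alpha\le1$, define
$$\Phi_{t,\alpha}(v)_x=v_x+\alpha\,(v^\circ_x-v_x-t)^+ .$$
This map acts on each coordinate separately and sends $I$ into $I$. We apply it to both $I^A$ and $I^K$.

**Claim 1.** $f(\Phi_{t,\alpha}v)\le f(v)$, and consequently $F(\Phi_{t,\alpha}u)\le F(u)$.

*Proof.* The quantity $r_y(v)$ is the maximum of the term $-p_y(v)$ and the terms $v_x-\ell(x,y)-p_y(v)$ for $(x,y)\in H$. Each term is nonpositive at $v^\circ$, because $v^\circ\ge0$ and $d(M(x))\le\ell(x,y)+d(y)$.

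Write $s_x=v^\circ_x-v_x$. Each term has the form $\kappa+s-s'$, where $\kappa\le0$ is its value at $v^\circ$, and each of $s,s'$ is either 0 or one of the numbers $s_x$. The map replaces $s_x$ by $\psi(s_x)$, where $\psi(s)=s-\alpha(s-t)^+$. This function is nondecreasing and 1-Lipschitz, and $\psi(0)=0$. The new value of the term is therefore
$$\kappa+\psi(s)-\psi(s')\ \le\ \max\{\kappa,\ \kappa+s-s'\}\ \le\ r_y(v),$$
where we used $\kappa\le0\le r_y(v)$. So no $r_y$ increases, and (1) gives the claim for $f$. Applying this to a minimizing extension of $u$ gives the claim for $F$. ∎

*Proof of Lemma 4.* Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. We have
$$w_y(v\vee v')=\max\{w_y(v),w_y(v')\},\qquad w_y(v\wedge v')\le\min\{w_y(v),w_y(v')\}.$$
Hence
$$f(v\vee v')+f(v\wedge v')\le f(v)+f(v').\tag{7}$$
The minimizing extensions of $u$ thus form a compact set that is closed under $\vee$. Such a set has a greatest element $v^*$.

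(1) Let $v$ extend $u$, and put $h=(v-v^*)^+$. By (7), the minimality of $v^*$ and convexity,
$$f(v)\ge f(v\vee v^*)=f(v^*+h)\ge F(u)+\partial_hf(v^*),$$
where $\partial_h$ is the one-sided directional derivative.

Let $S_y$ be the set of agents attaining the maximum in $w_y(v^*)$. Since $h\ge0$,
$$\partial_hf(v^*)=\sum_{y\in Y_A}\max\bigl(\{0\}\cup\{h_x:x\in S_y\}\bigr)-\sum_{x\in A}h_x=\int_0^{\max_xh_x}\partial_{\mathbf 1[h>t]}f(v^*)\,dt .$$
The same formula, applied to the indicator vector $\mathbf 1[h>t]$, shows that the integrand is an integer.

For $0\le t<\max_xh_x$, the set $\{x:h_x>t\}$ is nonempty, avoids $K$, and contains only coordinates with $v^*_x<L$. Raising these coordinates slightly gives another extension of $u$. This must increase $f$, because $v^*$ is the greatest minimizer. As $f$ is piecewise linear, the integrand is positive, and so it is at least 1. This proves (1).

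(2) The map $\Phi_{\tau(u),1}$ fixes the $K$-coordinates of $v^*$. By Claim 1, $\Phi_{\tau(u),1}v^*$ is another minimizing extension of $u$, so it is at most $v^*$. Its $x$-coordinate is $\max\{v^*_x,\ v^\circ_x-\tau(u)\}$, which proves (2). ∎

*Proof of Lemma 5.* We have $F(0)=0$, since $f\ge0$ and $f(0)=0$. The lemma is thus trivial if $K=\emptyset$.

Otherwise, let $\Phi:I^K\to I^K$ be injective and piecewise affine, with Jacobian determinant $J>0$. A change of variables gives
$$\int_{I^K}\exp(-V(\Phi u))\,J(u)\,du\le\int_{I^K}\exp(-V(u))\,du.$$
Dividing by the right-hand side and applying Jensen's inequality, we obtain
$$\mathbb E\,[V(u)-V(\Phi u)]\le-\mathbb E\ln J(u).\tag{8}$$

The first bound is the standard estimate $\mathbb EV\le V(0)+|K|$. To derive it, take $\Phi u=(1-\alpha)u$ with $0<\alpha<1$. By convexity, $V(u)-V(\Phi u)\ge\alpha(V(u)-V(0))$. So (8) gives
$$\alpha\,(\mathbb EV-V(0))\le-|K|\ln(1-\alpha).$$
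Divide by $\alpha$ and let $\alpha\to0$. Since $F\le V$ and $V(0)=\lambda L|K|\le n\Lambda$, we get $\mathbb EF\le n(1+\Lambda)$.

For the second bound, put $s_x=v^\circ_x-u_x$ and
$$\varphi(t)=\mathbb E\sum_{x\in K}(s_x-t)^+ .$$
Since $\nu$ has a density, $\varphi'(t)=-\mathbb E\,|\{x\in K:s_x>t\}|$. Take $\Phi=\Phi_{t,\alpha}$ with $t\ge0$ and $0<\alpha<1$. By Claim 1 and the definition of $V$,
$$V(u)-V(\Phi u)\ge\alpha\lambda\sum_{x\in K}(s_x-t)^+,\qquad\ln J(u)=|\{x\in K:s_x>t\}|\,\ln(1-\alpha).$$
Substituting in (8), dividing by $\alpha$ and letting $\alpha\to0$ gives
$$\lambda\varphi(t)\le-\varphi'(t)\le n\qquad\text{for all }t\ge0.$$
Hence $\varphi(t)\le(n/\lambda)\exp(-\lambda t)$. Finally, $\tau(u)\le t+\sum_{x\in K}(s_x-t)^+$ for every $t\ge0$. Choosing $t=(\ln n)/\lambda$ gives
$$\mathbb E\tau\le\frac{1+\ln n}{\lambda}=\frac{\eta L}{2}.\qquad∎$$
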